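# A sharp degree threshold for opinion polarization under heterogeneous susceptibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated averaging is expected to bring opinions closer together. In the Friedkin-Johnsen (FJ) model on an undirected network, this is guaranteed when all individuals give the same weight to their own prejudice. We determine how far this hypothesis can be relaxed. A network *tolerates* heterogeneity $\kappa$ if the equilibrium variance never exceeds the initial variance, whenever the self-weights are within a factor $\kappa$ of each other, at any common scale. First, we show that non-bipartite Ramanujan graphs of degree $d\ge3$ tolerate $d-1$. Second, we prove that this is optimal: for every $\kappa>d-1$, no sufficiently large network with at most $d$ ties per node tolerates $\kappa$, whatever the weights and directions of the ties. Third, we bound only the average degree by $d$. For networks in which incoming and outgoing weight agree at every node, or all nodes have the same outgoing weight, the optimum is $(1+o(1))d$ as the size and then $d$ grow. Finally, a construction with one hub tolerates $d+4$ for every integer $d\ge5$, so the exact threshold does not extend to the average degree.

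## I. Introduction

Whether social interaction narrows or widens differences of opinion depends both on who listens to whom and on how readily each person gives way. An online platform can observe the first factor, and partly shape it. The second is private and varies across people and topics. It is therefore natural to look for networks that prevent polarization without precise knowledge of individual susceptibilities.

We study this question in the Friedkin-Johnsen (FJ) model [2], starting from the analysis of Biondi, Boldrini, Passarella and Conti [1]. They call a model *polarizing* for an index if some initial opinion vector makes the index grow. On an undirected graph, identical self-weights exclude polarization. On a connected one, any difference between self-weights allows opinions to move away from neutrality [1, Cor. 6].

For the *dispersion* of opinions, that is, their variance, the picture in [1] is incomplete. Dispersion cannot grow when the matrix that maps initial to final opinions is doubly stochastic, and there is a sufficient condition for a given vector to increase it [1, Th. 7]. The first condition is an exact equality, which is destroyed by small errors in the susceptibilities.

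Our first contribution is to show that, for dispersion, this equality can be relaxed considerably. On a non-bipartite Ramanujan graph of degree $d$, the self-weights may differ by a factor $d-1$. Our second and main contribution is a matching impossibility result for all large networks of maximum degree $d$, including weighted and directed ones. Our third contribution concerns bounded average degree, where hubs can improve on $d-1$. Under either of two natural conditions on the weights, we show that they cannot improve its leading term.

### A. Background and motivation

Early results on polarization in the FJ model showed that, on undirected graphs, suitable variants preserve the average opinion [3] and do not increase disagreement between neighbours [4]. Later work optimized the variance of the final opinions over the graph or the prejudices [5], [6]. Closest to our setting, Shirzadi and Zehmakan [7] bound polarization plus disagreement under unequal stubbornness, and Ristache, Spaeh and Tsourakakis [8] prove that optimizing polarization by changing the stubbornness of a budgeted set of nodes is NP-hard. To our knowledge, the heterogeneity that a sparse network can withstand has not been determined.

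Our threshold is related to the Alon-Boppana bound [9], according to which large $d$-regular graphs have a nontrivial eigenvalue of modulus at least $2\sqrt{d-1}-o(1)$. Extensions to irregular and weighted undirected graphs appear in [10]–[13]. These results limit what an eigenvalue estimate can certify, but they do not produce a polarizing configuration. Indeed, the networks of Theorem 4 have high tolerance although the ratio of their extreme nonzero Laplacian eigenvalues is unbounded.

We borrow geometrically decaying test vectors from [9], non-backtracking walks from [10], [11], and a convexity step on edge weights from [11]. The proof of Theorem 1 is a Kantorovich-type argument, as in Strang's work on products of positive definite matrices [14]. The main new ingredient is a random choice of opinions and susceptibilities that works on every tie at once, regardless of its weight, its direction and the cycles through it.

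## II. Modelling framework

### A. The FJ model with uncertain susceptibilities

A *network* on $n\ge2$ nodes is a nonzero, nonnegative matrix $A=(a_{ij})$ with zero diagonal, where $a_{ij}$ is the weight that $i$ gives to $j$. We write

$$a_i^+=\sum_j a_{ij},\qquad a_i^-=\sum_j a_{ji},\qquad M=\sum_i a_i^+,\qquad L=\operatorname{diag}(a_i^+)-A .$$

A *tie* is an unordered pair $\{i,j\}$ with $m_{ij}:=a_{ij}+a_{ji}>0$. The *degree* of a node is its number of ties.

A *profile* is a vector $t$ with positive entries, and $T=\operatorname{diag}(t)$. Given prejudices $s\in[-1,1]^n$, the final opinions $z$ solve

$$(I+TL)z=s. \tag{1}$$

The solution is unique because $I+TL$ is strictly diagonally dominant. Equation (1) covers the variants discussed in [1]:

- In the generalized model (gFJ), with row-stochastic influence matrix $(w_{ij})$ and susceptibilities $\lambda_i\in(0,1)$, take $a_{ij}=w_{ij}$ for $i\ne j$ and $t_i=\lambda_i/(1-\lambda_i)$.
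- In the variational model (vFJ), with social weights $\hat w_{ij}$ and self-weights $\hat w_{ii}$, take $a_{ij}=\hat w_{ij}$ for $i\neq j$ and $t_i=1/\hat w_{ii}$.

A known nominal profile can be absorbed into $A$ by rescaling its rows. In that case $t$ describes the deviation from the nominal values.

We call a network *balanced* if $a_i^+=a_i^-$ for every $i$. This includes all undirected networks, and it is the condition for $(I+L)^{-1}$ to be doubly stochastic. We call it *normalized* if all the $a_i^+$ are equal, as in gFJ without self-loops.

### B. Polarization and tolerance

We use the dispersion index and the polarization shift of [1]:

$$P_1(x)=\sum_i(x_i-\bar x)^2,\qquad \Delta(s)=P_1(z)-P_1(s),$$

where a bar denotes the average of the entries. The global disagreement index $GDI$ equals $nP_1$, so our results apply to it as well.

**Definition 1 (Tolerance).** A network *tolerates* $\kappa\ge1$ if $\Delta(s)\le0$ for every $s\in[-1,1]^n$ and every profile with $\max_i t_i\le\kappa\min_i t_i$.

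Like the hypothesis of identical self-weights that it relaxes, this definition places no restriction on the common scale of the profile. In particular, multiplying $A$ by a positive constant does not affect it.

**Lemma 1 (Tolerance criterion).** *A network tolerates $\kappa$ if and only if $\langle Ty,Ly\rangle\ge0$ for all $y\perp\mathbf 1$ and all $t\in[1,\kappa]^n$.*

*Proof.* Put $y=z-\bar z\mathbf 1$. Since $L\mathbf 1=0$, we have $s=\bar z\mathbf 1+y+TLy$, and hence

$$\Delta(s)=-2\langle Ty,Ly\rangle-P_1(TLy). \tag{2}$$

The sign of $\langle Ty,Ly\rangle$ does not change when $T$ is rescaled, which proves sufficiency. Conversely, suppose that $\langle Ty,Ly\rangle<0$ for some $y\perp\mathbf 1$. Use the profile $t_0t$ and a small positive multiple of $y+t_0TLy$ as prejudice. For small $t_0>0$, the first term of (2) is positive and dominates the second. ∎

## III. Ramanujan networks tolerate heterogeneity $d-1$

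We begin with a sufficient condition for regular graphs.

**Theorem 1 (Tolerance from expansion).** *Let $A$ be the adjacency matrix of an undirected $d$-regular graph with $\|Ay\|\le\rho\|y\|$ for all $y\perp\mathbf 1$. The network tolerates every $\kappa\geq1$ such that*

$$\rho\le\frac{2d\sqrt\kappa}{\kappa+1}.$$

*Proof.* Let $y\perp\mathbf 1$, $t\in[1,\kappa]^n$ and $x=Ty$. For every $i$,

$$(x_i-y_i)(x_i-\kappa y_i)\le0. \tag{3}$$

Summing gives $(\kappa+1)\langle x,y\rangle\ge\|x\|^2+\kappa\|y\|^2\ge2\sqrt\kappa\,\|x\|\|y\|$. Therefore

$$\langle x,Ly\rangle=d\langle x,y\rangle-\langle x,Ay\rangle\ge\Big(\frac{2d\sqrt\kappa}{\kappa+1}-\rho\Big)\|x\|\|y\|\ge0,$$

and Lemma 1 applies. ∎

We call the graph *Ramanujan* if one can take $\rho=2\sqrt{d-1}$. For $d\ge3$ this excludes bipartite graphs. Huang, McKenzie and Yau [15, Cor. 1.3] proved that, for fixed $d\ge3$ and all sufficiently large $n$ with $dn$ even, a positive proportion of the $d$-regular graphs on $n$ nodes are Ramanujan. This is the only external result that our proofs use.

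**Corollary 1 (Ramanujan networks).** *Every Ramanujan graph of degree $d\ge3$ tolerates $d-1$.*

This separates the polarization classes of [1] over a wide range. On a Ramanujan graph, every non-constant profile can move opinions away from neutrality [1, Cor. 6]. No profile with heterogeneity at most $d-1$ can increase their variance.

## IV. No large network of maximum degree $d$ tolerates more

A designer might hope to do better by tuning the weights, making ties asymmetric, or choosing the nominal susceptibilities. Our main result, proved in Appendix B, excludes all three possibilities.

**Theorem 2 (Polarization above the threshold).** *Let $d\ge3$ be an integer and let $\kappa>d-1$. There are $n_0,t_0,\delta>0$, depending only on $d$ and $\kappa$, with the following property. For every network with $n\ge n_0$ nodes and maximum degree at most $d$, scaled so that all $a_i^+\le1$, there are a profile in $[t_0,\kappa t_0]^n$ and prejudices $s\in[-1,1]^n$ such that*

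$$\Delta(s)\ge\delta M .$$

*In particular, the network does not tolerate $\kappa$.*

For gFJ without self-loops we have $M=n$. The variance $P_1/n$ then increases by at least $\delta$, with susceptibilities that stay bounded away from $0$ and $1$. Thus the effect does not vanish as the population grows.

**Corollary 2 (Sharp threshold).** *Fix $d\ge3$. The supremum of the values tolerated by networks with $n$ nodes and maximum degree at most $d$ tends to $d-1$ as $n\to\infty$ with $dn$ even.*

The value $d-1$ can be understood on an undirected graph. Arrange the nodes in levels by their distance from a root, and let $t_i$ alternate between $1$ and $q$. Let $t_iy_i^2$ decrease by a factor $q$ per level. Along each tie, either $y$ or $x=Ty$ is then constant, so the contribution $a_{ij}(x_i-x_j)(y_i-y_j)$ of the tie to $\langle x,Ly\rangle$ is zero. Any additional heterogeneity can be used to make the total negative.

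This vector must still be centred. The sizes of the levels grow by a factor at most $d-1$, so for $q>d-1$ the vector is concentrated near the root and centring changes it little. For directed networks with arbitrary weights, we replace the single root by a random set of roots, chosen so that every node receives the same expected mass.

## V. Hubs help, but not to first order

We now bound only the total number of ties, so that some nodes may have very large degree. The following result is proved in Appendix C.

**Theorem 3 (Bounded average degree).** *For every $\varepsilon>0$ there is $d_0$ such that, for every $d\ge d_0$ and every $n\ge n_0(d,\varepsilon)$, no balanced or normalized network with $n$ nodes and at most $dn/2$ ties tolerates $(1+\varepsilon)d$.*

Ramanujan graphs are both balanced and normalized. In either class, therefore, the least number of ties needed to tolerate $\kappa$ is $(1+o(1))\kappa n/2$, where first $n$ and then $\kappa$ tend to infinity.

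The exact value $d-1$ does not carry over, as the next construction shows. Its proof is in Appendix D.

**Theorem 4 (A hub improves on Ramanujan graphs).** *Let $d\ge3$. Take a Ramanujan graph of degree $d$ with unit weights, and join one new node to all others by undirected ties of weight $4d/(d+3)$. The resulting network has average degree less than $d+2$ and tolerates $d+6$.*

For every integer $D\ge5$, there are thus arbitrarily large undirected networks of average degree below $D$ that tolerate $D+4$. Intuitively, the hub relays the average opinion to everybody, and its ties are light enough that its own prejudice cannot be used to increase the variance.

## VI. Examples

The table below applies Corollary 1 to gFJ on an unweighted Ramanujan graph. All susceptibilities may be chosen adversarially in the stated interval.

| Range of $\lambda_i$ | Ratio of odds $\kappa$ | Sufficient degree |
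|---|---|---|
| $[0.25,\,0.75]$ | 9 | 10 |
| $[0.2,\,0.8]$ | 16 | 17 |
| $[0.1,\,0.9]$ | 81 | 82 |

By Theorem 2, a large network of smaller maximum degree fails for any ratio above $\kappa-1$, at some scale of the profile. The theorem does not say that it fails on the particular interval in the table.

The size assumption in Theorem 2 is necessary. The complete graph tolerates every $\kappa$, because $Ly=ny$ for $y\perp\mathbf 1$. The Petersen graph has $d=3$ and $\rho=2$, so it tolerates $6$ by Theorem 1.

The assumption on the weights in Theorem 3 cannot be dropped either. Consider a star with centre $0$ and $N$ leaves, with $a_{j0}=1$ and $a_{0j}=\kappa$. For $y\perp\mathbf 1$ and $t\in[1,\kappa]^n$, the centre contributes at least $\kappa(N+1)y_0^2$ to $\langle Ty,Ly\rangle$. Each leaf contributes $t_jy_j(y_j-y_0)\ge-\kappa y_0^2/4$. This network therefore tolerates $\kappa$ with only $n-1$ ties, by relying on a centre that is known to be highly susceptible.

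## VII. Conclusions

We have determined how far the equal-weights guarantee of [1] can be extended for the dispersion of opinions. Among large networks of maximum degree $d\ge3$, the optimal tolerance is $d-1$, and Ramanujan graphs attain it. Among balanced or normalized networks of average degree $d$, it is asymptotic to $d$.

Two questions remain open. The first is whether the optimum for average degree $d$ in these classes is $d+O(1)$. The second is the exact threshold when the susceptibilities are confined to a prescribed interval, rather than to a prescribed ratio of odds.

## Appendix

### A. Two averaging lemmas

For a profile $t$, define

$$\gamma_{ij}=\tfrac12\Big(\sqrt{t_i/t_j}+\sqrt{t_j/t_i}\Big).$$

The first lemma turns a random vector into a test for Lemma 1.

**Lemma 2 (Random test vectors).** *Let $(f,t)$ be a random pair with $f\in[0,B]^n$, $t\in[1,\kappa]^n$, and $\mathbb E f_i^2=1$ for every $i$. Put $\zeta=(\mathbb E\,\bar f^{\,2})^{1/2}$. For every network there are $y\perp\mathbf 1$ with $\|y\|_\infty\le B$ and a diagonal matrix $T$ with entries in $[1,\kappa]$ such that*

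$$\langle Ty,Ly\rangle\le(1+2\kappa\zeta)M-\sum_{\{i,j\}}m_{ij}\,\mathbb E[\gamma_{ij}f_if_j].$$

*Proof.* Toss an independent fair coin and, on heads, replace every $t_i$ by $\kappa/t_i$. This preserves the range of $t$ and all the $\gamma_{ij}$. Put $u_i=f_i/\sqrt{t_i}\in[0,B]$ and $y=u-\bar u\mathbf 1$. Then $\|y\|_\infty\le B$ and

$$\langle Ty,Ly\rangle=\sum_{i,j}a_{ij}\Big(f_i^2-\sqrt{t_i/t_j}\,f_if_j\Big)-\bar u\sum_{i,j}a_{ij}t_i(u_i-u_j).$$

Averaging over the coin replaces $\sqrt{t_i/t_j}$ by $\gamma_{ij}$. The first sum therefore has expectation $M-\sum_{\{i,j\}} m_{ij}\mathbb E[\gamma_{ij}f_if_j]$.

The last term has modulus at most $\kappa\bar f\sum_{i,j} a_{ij}(f_i+f_j)$. By Cauchy-Schwarz, $\mathbb E[\bar ff_i]\le\zeta$, so its expected modulus is at most $2\kappa\zeta M$. It remains to choose an outcome whose value is at most the expectation. ∎

The second lemma supplies random vectors for which $\zeta$ is small.

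**Lemma 3 (Sparse random roots).** *Consider a graph on the $n$ nodes with maximum degree at most $b$, and an integer $R\geq1$. Suppose that $K(r,i)\ge0$ satisfies, for every $i$,*

$$\sum_rK(r,i)=1,\qquad\sum_{r:\,\operatorname{dist}(r,i)>R}K(r,i)\le\tau .$$

*Let $S$ contain each node independently with probability $p\in(0,1)$, and put $F_i=p^{-1}\sum_{r\in S}K(r,i)$. Then $\mathbb EF_i=1$, $F_i\le1/p$, and*

$$\mathbb E\Big(\frac1n\sum_i\sqrt{F_i}\Big)^2\le2\tau+2(b+1)^R\Big(p+\frac1n\Big).$$

*Proof.* The first two claims are immediate. Let $X$ be the set of nodes within distance $R$ of $S$, so that $|X|\le(b+1)^R|S|$. Let $F_i'$ be the part of $F_i$ due to roots at distance greater than $R$ from $i$. Then $\mathbb EF_i'\le\tau$, and $F_i=F_i'$ for $i\notin X$. By Cauchy-Schwarz,

$$\Big(\sum_i\sqrt{F_i}\Big)^2\le2|X|\sum_iF_i+2n\sum_iF_i'.$$

Moreover,

$$\mathbb E\big[|S|F_i\big]=\sum_rK(r,i)\,\mathbb E\big[\,|S|\;\big|\;r\in S\big]\le1+pn.$$

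Taking expectations and dividing by $n^2$ gives the claim. ∎

### B. Proof of Theorem 2

Fix $q$ with $d-1<q<\kappa$. Walks and distances refer to the unweighted, undirected graph of ties. A walk is *non-backtracking* if it never immediately reverses a step. We include walks of length zero.

**Step 1: the kernel.** Define

$$K(r,i)=\Big(1-\frac{\deg r}{q+1}\Big)\sum_{\omega:\,r\to i}q^{-|\omega|},$$

where the sum runs over non-backtracking walks and $|\omega|$ is the length. The prefactor lies in $(0,1]$, since $\deg r\le d<q+1$.

Fix $i$, and let $N_k$ count the non-backtracking walks of length $k$ that start at $i$. Then $N_0=1$ and $N_k\le d(d-1)^{k-1}$ for $k\geq1$, so $Z=\sum_kN_kq^{-k}$ is finite. The sum of the degrees of the endpoints of these walks is $N_1$ for $k=0$, and $N_{k+1}+N_k$ for $k\ge1$. Reversing the walks, we obtain

$$\sum_rK(r,i)=Z-\frac{q(Z-1)+(Z-1)}{q+1}=1.$$

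Hence Lemma 3 applies with $b=d$ and

$$\tau=\tau_R:=\sum_{k>R}d(d-1)^{k-1}q^{-k},$$

which tends to zero as $R\to\infty$.

Now let $\{i,j\}$ be a tie and take a non-backtracking walk from $r$ to $i$. If its last step is $j\to i$, delete that step. Otherwise, append the step $i\to j$. The result is a non-backtracking walk from $r$ to $j$, which ends with $i\to j$ exactly in the second case. The map is therefore injective, and it changes the length by one. It follows that $K(r,j)\ge K(r,i)/q$. The random vector $F$ of Lemma 3 thus satisfies

$$F_i/q\le F_j\le qF_i\quad\text{on every tie}. \tag{4}$$

**Step 2: rounding to levels.** Let $U$ be uniform on $[0,1)$ and independent of $F$. Define $C$ by $C^{-1}=\int_0^1q^{-u}\,du$, so that $C\le q$. When $F_i>0$, put

$$\ell_i=\lfloor\log_qF_i+U\rfloor,\qquad f_i=\big(Cq^{\ell_i-U}\big)^{1/2},\qquad t_i^\circ=\begin{cases}1&\ell_i\text{ even},\\ q&\ell_i\text{ odd}.\end{cases}$$

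When $F_i=0$, put $f_i=0$ and $t_i^\circ=1$.

The fractional part of $\log_qF_i+U$ is uniform. Consequently $\mathbb E[f_i^2\mid F]=F_i$ and $f_i^2\le qF_i$. In particular, $\mathbb Ef_i^2=1$ and $f_i\le B:=\sqrt{q/p}$.

Let $\gamma^\circ_{ij}$ correspond to $t^\circ$. We claim that on every tie

$$\gamma_{ij}^\circ f_if_j=\tfrac12(f_i^2+f_j^2). \tag{5}$$

By (4), either $f_i=f_j=0$ or $|\ell_i-\ell_j|\le1$. In the first case, or if the levels coincide, (5) is clear. If the levels differ, then $\gamma_{ij}^\circ=(q+1)/(2\sqrt q)$ and $f_i^2/f_j^2=q^{\pm1}$, which again gives (5).

**Step 3: using the remaining heterogeneity.** Put $g=\kappa/q>1$ and $t_i=t_i^\circ g^{\xi_i}$, where the $\xi_i$ are independent fair bits. Then $t\in[1,\kappa]^n$. For $i\ne j$, averaging over the bits multiplies both $\sqrt{t_i^\circ/t_j^\circ}$ and its reciprocal by

$$\frac{(1+\sqrt g)^2}{4\sqrt g}=:1+2\beta,\qquad 0<\beta<\kappa.$$

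By (5), $\mathbb E[\gamma_{ij}f_if_j]=1+2\beta$ on every tie.

Lemma 3 and $f_i^2\le qF_i$ give

$$\zeta^2\le 2q\big(\tau_R+(d+1)^R(p+1/n)\big).$$

Choose $R$, then $p$ and $n_0$, so that $2\kappa\zeta\le\beta$ for $n\ge n_0$. These choices depend only on $d$ and $\kappa$. Since $\sum_{\{i,j\}}m_{ij}=M$, Lemma 2 provides $y\perp\mathbf 1$ and $T$ with

$$\|y\|_\infty\le B,\qquad\langle Ty,Ly\rangle\le-\beta M .$$

**Step 4: the prejudices.** We have $|(TLy)_i|\le2\kappa Ba_i^+$. Since $a_i^+\le1$, it follows that $P_1(TLy)\le\|TLy\|^2\le4\kappa^2B^2M$. Set

$$t_0=\frac{\beta}{4\kappa^2B^2},\qquad s=\frac{y+t_0TLy}{2B}.$$

Then $t_0\le1/(2\kappa)$, so $s\in[-1,1]^n$. With the profile given by $t_0T$, the final opinions are $z=y/(2B)$. By (2),

$$\Delta(s)\ge\frac{2t_0\beta-4t_0^2\kappa^2B^2}{4B^2}\,M=\frac{t_0\beta}{4B^2}\,M .$$

This proves the theorem with $\delta=t_0\beta/(4B^2)$. ∎

### C. Proof of Theorem 3

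We first show that a tolerant network distributes its attention almost evenly.

**Lemma 4 (Attention is nearly uniform).** *If a network with $M=n$ tolerates $\kappa$, then*

$$\sum_j|a_j^--1|\le28\kappa^{-1/3}n+4 .$$

*Proof.* Choose $b_j\in\{-1,1\}$ with $b_j(a_j^--1)=|a_j^--1|$. Let the $Y_j$ be independent, with densities $(2+b_ju)/4$ on $u\in[-1,1]$. These densities are at least $1/4$, and $\mathbb EY_j=b_j/6$. Put $y=Y-\bar Y\mathbf 1$.

Below, sums over $i$ are restricted to $a_i^+>0$. Define

$$\alpha_i=\frac1{n-1}\sum_{j\ne i}Y_j,\qquad\beta_i=\frac1{a_i^+}\sum_ja_{ij}Y_j,\qquad g_i=(Y_i-\alpha_i)(Y_i-\beta_i).$$

Then $y_i(Ly)_i=(1-1/n)\,a_i^+g_i$ and $g_i\le4$. Apply Lemma 1 with $t_i=\kappa$ where $g_i<0$, and $t_i=1$ elsewhere. For every outcome, this gives

$$\kappa\sum_ia_i^+\max(-g_i,0)\le4n.$$

Both $\alpha_i$ and $\beta_i$ lie in $[-1,1]$ and are independent of $Y_i$. Integrating over $Y_i$ between them yields

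$$\mathbb E\max(-g_i,0)\ge\frac1{24}\,\mathbb E|\beta_i-\alpha_i|^3.$$

Jensen's inequality, with probability weights $a_i^+/n$, now gives

$$\sum_ia_i^+\,\mathbb E(\beta_i-\alpha_i)\le(96/\kappa)^{1/3}n .$$

On the other hand, $6\sum_ia_i^+\mathbb E\beta_i=\sum_ja_j^-b_j$ and $|6\,\mathbb E\alpha_i-\bar b|\le2/(n-1)$. Six times the left-hand side is therefore at least $\sum_j|a_j^--1|-4$. The claim follows from $6\cdot96^{1/3}<28$. ∎

To prove the theorem, choose $\eta\in(0,1/2]$ with $(1-\eta)^5\sqrt{1+\varepsilon}>1$. Choose $d_0$ so that every $d\ge d_0$ satisfies

$$(1-\tfrac\eta2)\ln d\ge(1-\eta)\ln(6d),\qquad d^{-1+\eta/2}\le\eta,\qquad\eta\, d^{\eta/4}\ge6,\qquad84\,d^{-1/3}\le\tfrac\eta2. \tag{6}$$

Suppose that a network as in the statement tolerates $\kappa=(1+\varepsilon)d$. Scale it so that $M=n$, and assume $n\ge24/\eta$.

**Step 1: a subgraph of bounded degree.** Put $v_{ij}=m_{ij}/2$ and $D_i=\sum_jv_{ij}$. In the balanced case $D_i=a_i^-$, and in the normalized case $D_i=(1+a_i^-)/2$. In both cases, Lemma 4 and (6) give $\sum_i|D_i-1|\le\eta n/3$.

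Define $v'_{ij}=v_{ij}/\max(1,D_i,D_j)$. Then $\sum_jv'_{ij}\le1$ for every $i$. The total weight lost is at most $\sum_i\max(D_i-1,0)$, so

$$\sum_{\{i,j\}}v'_{ij}\ge\frac n2-\frac{\eta n}3. \tag{7}$$

Let $G'$ consist of the ties with $v'_{ij}\ge1/(3d)$. Its maximum degree is at most $3d$. On these ties, put

$$\theta_{ij}=(1-\eta)\min\Big(v'_{ij},\frac9{4d}\Big)\in\Big[\frac1{6d},\frac9{4d}\Big],$$

and put $\theta_{ij}=0$ elsewhere. The matrix $\Theta=(\theta_{ij})$ is symmetric, with row sums at most $1-\eta$.

**Step 2: the kernel.** Let

$$K(r,i)=\Big(1-\sum_j\theta_{rj}\Big)\sum_{k\ge0}(\Theta^k)_{ri}.$$

The identity $\mathbf 1^{\top}(I-\Theta)(I-\Theta)^{-1}=\mathbf 1^{\top}$ gives $\sum_rK(r,i)=1$. Lemma 3 applies to $G'$ with $b=3d$ and $\tau=(1-\eta)^R/\eta$. Let $F$ be the resulting random vector, and put $f_i=\sqrt{F_i}$.

The series defining $K$ shows that $K(r,i)\ge\theta_{ij}K(r,j)$. Hence $F_i\ge\theta_{ij}F_j$ for all $i,j$.

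**Step 3: the profile.** Put $q=6d$, and let $U$ be uniform on $[0,1)$. With probability $1-\eta$, set $t_i=\kappa$ when $F_i>0$ and $\lfloor\log_qF_i+U\rfloor$ is odd, and set $t_i=1$ otherwise. With the remaining probability $\eta$, choose the $t_i$ independently and uniformly from $\{1,\kappa\}$.

Fix a tie of $G'$ and condition on $F$. The values $F_i,F_j$ are either both zero or both positive. In the second case, let $\psi\in[\theta_{ij},1]$ be the ratio of the smaller to the larger. Since $\psi\ge1/q$, the probability that $t_i\ne t_j$ is

$$\pi=(1-\eta)\log_q(1/\psi)+\eta/2 .$$

On this event $\gamma_{ij}\ge\sqrt\kappa/2$. Therefore

$$\mathbb E[\gamma_{ij}f_if_j\mid F]\ge\frac{\sqrt\kappa}2\,(F_i+F_j)\,\frac{\pi\sqrt\psi}{1+\psi}.$$

The last fraction is at least $(1-\eta)^3\sqrt{\theta_{ij}}$, as two cases show.

- If $\psi\le d^{-1+\eta/2}$, then (6) gives $\pi\ge(1-\eta)^2$ and $1/(1+\psi)\ge1-\eta$. Also $\psi\ge\theta_{ij}$.
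- Otherwise, the fraction is at least $\frac\eta4d^{-1/2+\eta/4}\ge\frac32d^{-1/2}\ge\sqrt{\theta_{ij}}$.

Taking expectations, every tie of $G'$ satisfies

$$\mathbb E[\gamma_{ij}f_if_j]\ge(1-\eta)^3\sqrt{\kappa\theta_{ij}}\ge(1-\eta)^4\sqrt{1+\varepsilon}\;\min\Big(\sqrt{dv'_{ij}},\tfrac32\Big). \tag{8}$$

**Step 4: summing over ties.** For every $v\ge0$,

$$v\min\Big(\sqrt{dv},\tfrac32\Big)\ge\frac{3v}2-\frac1{2d}.$$

This is clear if the minimum is $3/2$. Otherwise it reduces to $(u-1)^2(2u+1)\ge0$ with $u=\sqrt{dv}$. The right-hand side is negative when $v<1/(3d)$, that is, on the ties outside $G'$.

There are at most $dn/2$ ties, and $m_{ij}\ge2v'_{ij}$. By (7) and (8),

$$\sum_{\{i,j\}}m_{ij}\,\mathbb E[\gamma_{ij}f_if_j]\ge(1-\eta)^4\sqrt{1+\varepsilon}\sum_{\{i,j\}}\Big(3v'_{ij}-\frac1d\Big)\ge(1-\eta)^5\sqrt{1+\varepsilon}\;n .$$

By Lemmas 1 and 2, the left-hand side is at most $(1+2\kappa\zeta)n$. By Lemma 3, we can make $\zeta$ arbitrarily small by choosing $R$, then $p$ and $n_0$, in terms of $d$ and $\varepsilon$ only. This contradicts the choice of $\eta$. ∎

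### D. Proof of Theorem 4

Let the Ramanujan graph have $N\geq d+1$ nodes and adjacency matrix $A_0$. The new network has $N+1$ nodes and $(d+2)N/2$ ties, which gives the claim on the average degree.

Put $\kappa=d+6$ and $\mu=d/(d+3)$, so that the ties of the hub have weight $4\mu$. We will use

$$\mu(\kappa+1)=d+4\mu,\qquad\mu^2\kappa\ge d-1 . \tag{9}$$

The inequality is equivalent to $d^2-3d+9\ge0$.

Let $y\perp\mathbf 1$, $t\in[1,\kappa]^{N+1}$ and $x=Ty$. Denote the entry of $y$ at the hub by $h$. On the other $N$ nodes, write

$$y=y'-(h/N)\mathbf 1,\qquad x=x'+c\mathbf 1,\qquad x',y'\perp\mathbf 1.$$

The entry of $x$ at the hub, multiplied by $h$, is at least $h^2$. Hence

$$\langle x,Ly\rangle\ge(d+4\mu)\langle x',y'\rangle-\langle x',A_0y'\rangle+4\mu(N+1)(h^2-hc).$$

Summing (3) over the $N$ original nodes gives

$$\|x'\|^2-(\kappa+1)\langle x',y'\rangle+\kappa\|y'\|^2+Nc^2+(\kappa+1)hc+\kappa h^2/N\le0 .$$

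Add $\mu$ times this nonpositive quantity to the right-hand side of the previous bound. By (9), the terms in $\langle x',y'\rangle$ cancel, and

$$\begin{aligned}\langle x,Ly\rangle\ge{}&\Big[\mu\|x'\|^2+\mu\kappa\|y'\|^2-\langle x',A_0y'\rangle\Big]\\&+\mu\Big[Nc^2-(4N+3-\kappa)hc+(4N+4+\kappa/N)h^2\Big].\end{aligned}$$

The first bracket is at least $2(\mu\sqrt\kappa-\sqrt{d-1})\|x'\|\|y'\|$, which is nonnegative by (9). Since $|4N+3-\kappa|\le4N$, the second bracket is at least $N(|c|-2|h|)^2$. Lemma 1 completes the proof. ∎
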